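\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\Tp}{\mathsf{T}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\re}{Re}

\title{Sample Complexity of Stable Autoregressive Processes\\ and the Suboptimality of Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the number of samples needed to identify a stationary Gaussian AR($n$) process depends on the distance $\gamma$ from its poles to the unit circle. Up to a factor $\log n$, least squares needs $n\min\{n,1/\gamma\}$ samples in the worst case. An estimator with quantized poles needs only $n\min\{n,\log(n/\gamma)\}$, so least squares is not sample-optimal. We prove that no estimator improves on the second order once $\gamma$ is below a fixed negative power of $n$. For margins below a fixed negative power of the sample size, we also find the minimax rates for the self-normalized parameter error, the first coefficient and the noise variance. The lower bounds use weakly damped modes to hide a change in the spectrum.
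\end{abstract}

\section{Introduction}
Autoregressive (AR) models are a basic tool in system identification, spectral analysis and econometrics, and they are most often fitted by least squares. For a fixed stable Gaussian process of order $n$, this method is asymptotically efficient and its self-normalized squared error tends to a $\chi^2_n$ law \citep{mann}. The limit does not depend on the poles. This suggests that a multiple of $n$ samples should suffice for every process, and that no other method could do much better.

Finite-sample theory has not confirmed this. \citet{gonzalez} proved a deviation bound for stationary Gaussian AR($n$) processes that deteriorates as the process becomes slower, and left sharp lower bounds as an open problem. Such a deterioration could be due to the proof, to the estimator, or to the identification problem. We show that the estimator and the problem both pay for slow poles, in very different amounts. With $N$ samples and poles at distance at least $\gamma$ from the unit circle, our contributions are the following:
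\begin{itemize}
\item the worst-case self-normalized squared error of least squares is of exact order $\min\{n^2,N\}$ when $N\lesssim n/\gamma$, and falls to $O(n)$ when $N\gtrsim(n/\gamma)\log n$;
\item another estimator has error $O(r)$, where $r=n\min\{n,\log(N/\gamma)\}$. For $\gamma=1/n$, it needs $O(n\log n)$ samples, whereas least squares needs order $n^2$;
\item if $\gamma$ is below a fixed negative power of $N$ and $N\gtrsim r$, then $r$ is the minimax order of this error. The minimax rate for the first coefficient, and for the logarithm of the noise variance, is then $N^{-1/2}+r/N$.
\end{itemize}

One mechanism underlies all the lower bounds. The stationary initial state of a slow process produces large free responses, and tiny changes in the coefficients leak them into the residuals. The model then behaves as if it contained $L$ unknown trends, which conceal a frequency band of width about $L/N$. Another $L$ poles can change the log-spectrum by order $L$ in that band. This moves the logarithm of the noise variance by order $L^2/N$ without being detected.

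Section~\ref{sec:prior} reviews related work and Section~\ref{sec:notation} fixes notation. Section~\ref{sec:problem} describes the problem. The theorems are stated and proved in Section~\ref{sec:main}, the key lemma is proved in Section~\ref{sec:key}, and Section~\ref{sec:discussion} discusses consequences and limitations. The appendices contain the remaining proofs.

\section{Relation to prior work}\label{sec:prior}
Our setting is that of \citet{gonzalez}. They bound the sample covariance matrix from both sides and then apply a self-normalized martingale inequality, as in \citet{sarkar}. Our upper bounds for least squares follow the same plan, with covariance estimates that involve no Gramian or spectral condition number. The AR(1) case was treated by \citet{gonzalez1}. The bounds of \citet{goldenshluger} and \citet{kazemipour} assume a well-conditioned spectrum. For finite impulse response models, \citet{djehiche} show that $O(n\log n)$ samples suffice, and Theorem~\ref{thm:lsup}(b) is an autoregressive counterpart of their result.

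For state-space models in which the noise excites every state, least squares is known to be optimal or nearly so in several senses \citep{simchowitz,sarkar,jedra}; see \citet{zhou} for recent instance-specific refinements. In particular, \citet{simchowitz} show that slow mixing need not be harmful for systems started at rest. These results do not cover a stationary scalar autoregression of large order. \citet{tsiamis} prove that under-excited systems can be exponentially hard to learn in operator norm. Their obstruction is a poorly excited direction, which our self-normalized loss discounts. For Markov chains, the effect of the spectral gap on the minimax prediction risk was studied by \citet{han}.

Quadratic dependence on the order is known in extrapolation problems. It appears in least squares forecasts of integrated processes \citep{ing} and in one-sided recovery of signals that obey an unknown recurrence \citep{ostrovskii}. In the latter model, the error within the observation window is nearly linear in the order. For autoregressions we find that even this error can be quadratic. The influence of the initial condition near a unit root is familiar in econometrics \citep{muller,andrews}. We are not aware of earlier results on the optimal dependence on $\gamma$, or on a gap between least squares and the minimax rate in this model.

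We use several standard tools: lower bounds by two mixtures \citep[Section 2.7]{tsybakov}, offset martingale bounds for finite classes \citep{ziemann}, orthonormal rational bases \citep{ninness}, and the filters of \citet{butterworth}. Proposition~\ref{prop:wirtinger} is an elementary relative of the Wirtinger inequalities of \citet{bottcher}.

\section{Notation}\label{sec:notation}
The letters $c,C$ denote positive absolute constants that may change between occurrences. Numbered constants are fixed. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $s_1\ge s_2\ge\cdots$ for singular values, $P_U$ for the orthogonal projector onto $U$, and $\TV$ for total variation distance.

The average of $g$ over the unit circle is $\int g$. Vectors are identified with polynomials, and $\Tp_M(g)$ is the $M\times M$ Toeplitz matrix with $v^\top\Tp_M(g)v=\int|v|^2g$. The lag operator is $S$. The lower shift matrix and the cyclic shift matrix are $J$ and $J_\circ$. Thus $f(J)$ is lower triangular Toeplitz, while $f(J_\circ)$ is normal and its eigenvalues are the values of $f$ at the roots of unity.

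\section{Problem formulation and preliminary results}\label{sec:problem}
We observe $y_1,\dots,y_N$, with $N\ge2n$, from the stationary process
\[
y_t=Y_{t-1}^\top\theta+e_t,\qquad Y_{t-1}=[y_{t-1}\ \cdots\ y_{t-n}]^\top,
\]
where the $e_t$ are independent $\mathcal N(0,\sigma^2)$ variables. The poles $a_i$ are defined by $p(z)=1-\sum_k\theta_kz^k=\prod_{i=1}^n(1-a_iz)$. For $0<\gamma\le1/2$, let
\[
\Theta_\gamma=\{\theta\in\R^n:\ \max_i|a_i|\le1-\gamma\}.
\]
Put $T=N-n$, $Y=[Y_n\ \cdots\ Y_{N-1}]^\top$, $E=[e_{n+1}\ \cdots\ e_N]^\top$ and $V=Y^\top Y$. We measure the error of an estimate $\vartheta$ by
\[
\Ls(\vartheta)=\frac{\|Y(\vartheta-\theta)\|^2}{\sigma^2}=\sup_{w\ne0}\frac{|w^\top(\vartheta-\theta)|^2}{\sigma^2w^\top V^{-1}w}.
\]
This is the total in-sample prediction error in units of $\sigma^2$. It is also the largest squared error of a linear combination of the parameters, in units of its nominal standard error. For the least squares estimator $\hat\theta$, it equals $\|P_{\col(Y)}E\|^2/\sigma^2$, the statistic that defines the usual confidence ellipsoid.

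We need the following case of a known martingale inequality.

\begin{proposition}[\citealp{abbasi}]\label{prop:ayps}
Let $\sigma=1$, and let $V_0\succ0$ be a function of $y_1,\dots,y_n$. With probability at least $1-\delta$,
\[
E^\top Y(V+V_0)^{-1}Y^\top E\le\log\det(I+V_0^{-1}V)+2\log(1/\delta).
\]
\end{proposition}

We also use a simple fact about initial conditions. Fix a window of consecutive times. For a polynomial $q$ of degree at most $m$ with no zeros in the closed unit disc, let $U_q$ be the $m$-dimensional space of \emph{free responses}, that is, the vectors $x$ with $q(S)x_t=0$ at all but the first $m$ times. Let $f=u/q$ with $\deg u\le m$, and let $\varepsilon$ be the restriction of a white noise $\{\varepsilon_t\}$ to the window. Then
\begin{equation}\label{eq:free}
(f(S)\varepsilon_t)_t\ \equiv\ f(J)\varepsilon\ \equiv\ f(J_\circ)\varepsilon\pmod{U_q},
\end{equation}
because all three vectors solve $q(S)x=u(S)\varepsilon$ after the first $m$ times. In particular, $f(J)-f(J_\circ)$ has rank at most $m$.

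\section{Main results}\label{sec:main}
Theorems~\ref{thm:lsup} and~\ref{thm:lslow} describe the worst-case behavior of least squares. Theorem~\ref{thm:grid} gives a better estimator, and Theorem~\ref{thm:minimax} gives the matching lower bound for all estimators.

\begin{theorem}\label{thm:lsup}
\textnormal{(a)} For every stable $\theta$ and $\delta\in(0,1)$,
\[
\Pb\big(\Ls(\hat\theta)>C(n^2+\log(1/\delta))\big)\le\delta.
\]
\textnormal{(b)} If $\theta\in\Theta_\gamma$ and $N\ge C(n/\gamma)\log(2n)$, then $\Pb(\Ls(\hat\theta)>Cn)\le1/10$.
\end{theorem}

\begin{proof}
Let $\sigma=1$. On the event of Proposition~\ref{prop:ayps},
\begin{equation}\label{eq:sn}
V\succeq V_0\quad\Longrightarrow\quad\Ls(\hat\theta)\le2\log\det(I+V_0^{-1}V)+4\log(1/\delta).
\end{equation}
The next two lemmas, proved in Appendix~\ref{app:lemmas}, supply $V_0$.

\begin{lemma}\label{lem:sandwich}
Let $T\ge10n$ and $\overline V=\E\{V\mid y_1,\dots,y_n\}$. Then $\overline V\succ0$, and for $t\ge0$ and $\kappa=\exp(C(n+t/n))$,
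\[
\Pb(\kappa^{-1}\overline V\preceq V\preceq\kappa\overline V)\ge1-e^{-t}.
\]
\end{lemma}

\begin{lemma}\label{lem:mixing}
Let $\theta\in\Theta_\gamma$, $N\ge Cn/\gamma$ and $\Gamma=\E\{Y_tY_t^\top\}$. Then
\[
\Pb(V\succeq T\Gamma/16)\ge1-ne^{-cN\gamma/n}.
\]
\end{lemma}

If $T<10n$, part (a) follows from $\Ls(\hat\theta)\le\|E\|^2$. Otherwise, take $t=\log(2/\delta)$ and $V_0=\kappa^{-1}\overline V$, and use \eqref{eq:sn} at level $\delta/2$. The log-determinant is at most $n\log(1+\kappa^2)\le C(n^2+t)$.

For (b), take $V_0=T\Gamma/16$. The log-determinant is at most $n\log(1+16\tr(\Gamma^{-1}V)/(nT))$. Since $\E\tr(\Gamma^{-1}V)=nT$, Markov's inequality completes the proof.
\end{proof}

Part (a) uses neither stationarity nor $N\ge2n$, and it gives a confidence ellipsoid whose radius does not depend on $\theta$ or $N$. The next theorem shows that its order $n^2$ is attained by an explicit process, even when the record is of order $n$ times longer than the time constant $1/\gamma$.

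\begin{theorem}\label{thm:lslow}
Let $n\ge C$, $2n\le N\le cn/\gamma$ and $p(z)=(1-(1-\gamma)z)^n$. Then
\[
\Pb\big(\Ls(\hat\theta)\ge c\min\{n^2,N\}\big)\ge9/10.
\]
\end{theorem}

\begin{proof}
Let $\sigma=1$, $a=1-\gamma$, $L=\lfloor n/9\rfloor$, $p_L=(1-az)^L$ and $U=U_{p_L}\subset\R^T$. By hypothesis, $\eta=\gamma N/L$ is at most a small constant of our choice. The following lemma, proved in Appendix~\ref{app:lemmas}, says that the regressors nearly contain all of $U$.

\begin{lemma}\label{lem:trend}
With probability at least $0.95$, for every $x\in U$ there is a vector $\varrho$ such that $x+\varrho\in\col(Y)$ and $\|\varrho\|+|E^\top\varrho|\le(C\eta^2)^L\|x\|$. The constant $C$ does not depend on $\eta$.
\end{lemma}

Let $b=c_1L/N$. By Proposition~\ref{prop:wirtinger}, we can fix $c_1\le1$ so that $b^{2L}\tr\Tp_{T-L}(|p_L|^2)^{-1}\le1$. Spectral factorization gives a real polynomial $q$ of degree $L$, with $q(0)=1$ and no zeros in the closed disc, such that on the unit circle
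\[
|q|^2=\nu(|p_L|^2+b^{2L}),\qquad \log\nu=-\int\log(1+b^{2L}/|p_L|^2).
\]
If $\eta\le c_1/4$, then $|1-az|\le b/2$ for $|\arg z|\le b/4$. Hence $\log\nu\le-cL^2/N$.

Let $f=q/p_L$ and $w=(f(S)e_t)_{t=n+1}^N$. The space $U$ is the kernel of the $(T-L)\times T$ matrix that applies $p_L(S)$, and $p_L(S)w=q(S)e$. Therefore
\[
\E\|P_{U^\perp}w\|^2=\tr\big[\Tp_{T-L}(|p_L|^2)^{-1}\Tp_{T-L}(|q|^2)\big]\le\nu(T-L+1)\le\nu T.
\]
By \eqref{eq:free}, $E-P_{U^\perp}w=AE$ with $A=I-P_{U^\perp}f(J)$. The last display gives
\[
2\tr A-\|A\|_F^2=T-\|I-A\|_F^2\ge(1-\nu)T\ge c\min\{n^2,N\}.
\]
In particular, $\tr A\ge c\min\{n^2,N\}$ and $\operatorname{Var}(E^\top AE)\le2\|A\|_F^2\le4\tr A$. Also, $\E\|P_Uw\|^2\le L\sup|f|^2\le2L\eta^{-2L}$. For large $n$, Chebyshev's and Markov's inequalities show that with probability at least $0.97$,
\[
E^\top AE\ge\tfrac12\tr A,\qquad\|AE\|^2\le200\tr A,\qquad\|P_Uw\|\le(C/\eta)^L.
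\]

Apply Lemma~\ref{lem:trend} to $x=P_Uw$. For small $\eta$ we get $\|\varrho\|+|E^\top\varrho|\le1$. The polynomial $(f-1)p$ has degree at most $n$ and vanishes at zero, so $w-E\in\col(Y)$. Hence $AE+\varrho=x+\varrho-(w-E)\in\col(Y)$, and
\[
\Ls(\hat\theta)\ge\frac{(E^\top(AE+\varrho))^2}{\|AE+\varrho\|^2}\ge c\tr A.\qedhere
\]
\end{proof}

This overfitting relies on very fine adjustments of the coefficients, so it can be prevented by limiting their precision. Define
\begin{equation}\label{eq:r}
r=n\min\{n,\log(N/\gamma)\}.
\end{equation}
If $\log(N/\gamma)<n$, let $\mathcal M$ be the set of $\vartheta\in\R^n$ whose poles lie in the closed unit disc and on the grid $\gamma N^{-2}(\mathbb Z+\ii\mathbb Z)$. Otherwise, let $\mathcal M=\R^n$. Let $\tilde\theta$ minimize the sum of squared residuals over $\mathcal M$, let $\tilde e_t=y_t-Y_{t-1}^\top\tilde\theta$, and put
\[
\check\sigma^2=\frac1T\sum_{t=n+1}^N\tilde e_t^2,\qquad\check\theta_1=\tilde\theta_1+\frac1{T\check\sigma^2}\sum_{t=n+2}^N\tilde e_t\tilde e_{t-1}.
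\]
None of these estimators uses $\sigma$.

\begin{theorem}\label{thm:grid}
For every $\theta\in\Theta_\gamma$, with probability at least $9/10$ we have $\Ls(\tilde\theta)\le Cr$ and, provided that $N\ge Cr$,
\[
|\check\theta_1-\theta_1|+|\log(\check\sigma/\sigma)|\le C\left(\frac1{\sqrt N}+\frac rN\right).
\]
\end{theorem}

\begin{proof}
Let $\sigma=1$. For $\vartheta\in\mathcal M$, write $d_t=Y_{t-1}^\top(\vartheta-\theta)$, $h=\vartheta_1-\theta_1$ and $d_t'=d_t-he_{t-1}$. Note that $d'_t$ is a linear combination of $y_{t-2},\dots,y_{t-n-1}$. Each of the sums
\[
\sum_{t=n+1}^Ne_td_t,\qquad\sum_{t=n+2}^Ne_td_{t-1},\qquad\sum_{t=n+2}^Ne_{t-1}d_t',\qquad\sum_{t=n+2}^Ne_{t-1}d_t'/h\quad(\text{if }h\ne0)
\]
has the form $E^\top D$ with a predictable vector $D$. With probability at least $0.99$, all four satisfy
\begin{equation}\label{eq:offset}
|E^\top D|\le\tfrac14\|D\|^2+Cr\qquad\text{for every }\vartheta\in\mathcal M.
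\end{equation}
For finite $\mathcal M$, this follows from $\E\exp(\pm E^\top D/2-\|D\|^2/8)=1$ and $\log|\mathcal M|\le Cr$. For $\mathcal M=\R^n$, use $|E^\top D|\le\|D\|^2/4+\|PE\|^2$, where $P$ projects onto a space containing $D$, and apply Theorem~\ref{thm:lsup}(a). For the second sum we regard the process as AR($n+1$), and for the last two we omit $y_N$.

If $\mathcal M$ is finite, round the real and imaginary parts of the poles toward zero to obtain $\theta^\circ\in\mathcal M$, with polynomial $p^\circ$. On the unit circle, $|p^\circ/p-1|\le(1+2N^{-2})^n-1\le2/N$, so $\E\Ls(\theta^\circ)\le2$. If $\mathcal M=\R^n$, let $\theta^\circ=\theta$. Since $\tilde\theta$ minimizes $\Ls(\vartheta)-2\sum e_td_t$, \eqref{eq:offset} gives $\Ls(\tilde\theta)\le3\Ls(\theta^\circ)+Cr$. Markov's inequality proves the first claim.

Now take $\vartheta=\tilde\theta$. The fourth case of \eqref{eq:offset} gives
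\[
Cr\ge\sum_{t=n+2}^Nd_t^2\ge h^2\Big(\sum_{t=n+2}^Ne_{t-1}^2-Cr\Big)+\frac12\sum_{t=n+2}^N(d_t')^2.
\]
With probability at least $0.97$, the sums of $e_t^2$ and of $e_{t-1}^2$ are $T+O(\sqrt N)$, and $\sum e_te_{t-1}=O(\sqrt N)$. For $N\ge Cr$ it follows that $|h|\le1$ and $\sum(d'_t)^2\le Cr$. Expanding $\tilde e_t=e_t-d_t$ and using the other cases of \eqref{eq:offset}, we obtain
\[
\sum\tilde e_t^2=T+O(\sqrt N+r),\qquad\sum\tilde e_t\tilde e_{t-1}=-hT+O(\sqrt N+r).
\]
These two relations prove the second claim.
\end{proof}

The logarithm in \eqref{eq:r} comes from a union bound. Our main result shows that it is nevertheless the true cost of a small stability margin.

\begin{theorem}\label{thm:minimax}
There are absolute constants $c,C_0>0$ with the following property. Let $N\ge2n$, $\gamma\le N^{-C_0}$ and $\bar r=\min\{r,N\}$. Then all estimators $\vartheta$ of $\theta$ and $s$ of $\sigma$ satisfy
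\begin{align}
\sup_{\theta\in\Theta_\gamma}\Pb\big(\Ls(\vartheta)\ge c\bar r\big)&\ge2/5,\label{eq:low1}\\
\sup_{\theta\in\Theta_\gamma}\Pb\big(|\vartheta_1-\theta_1|\ge c(N^{-1/2}+\bar r/N)\big)&\ge2/5,\label{eq:low2}\\
\sup_{\theta\in\Theta_\gamma,\,\sigma>0}\Pb\big(|\log(s/\sigma)|\ge c(N^{-1/2}+\bar r/N)\big)&\ge2/5.\label{eq:low3}
\end{align}
The first two bounds hold even if $\sigma$ is known.
\end{theorem}

\begin{proof}
We construct three mixtures of stationary processes, indexed by $h\in\{0,+,-\}$. Let $L,R\ge1$ be integers with
\begin{equation}\label{eq:LR}
10LR\le n,\qquad L^2R\le N,\qquad R\le e^L.
\end{equation}
Put $\beta=c_0L/N$ and $b=R\beta$, where $c_0$ is a small constant.

The first factor of the AR polynomial carries the change that we want to hide. Consider the real Butterworth polynomial
\[
B_\beta(z)=\prod_{k=1}^L\big[(1-z)+\beta e^{\ii\alpha_k}(1+z)\big],\qquad\alpha_k=\frac{\pi(2k-L-1)}{2L}.
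\]
On the unit circle, $|B_\beta|^2=|1-z|^{2L}+\beta^{2L}|1+z|^{2L}$. The corresponding poles $(1-\beta e^{\ii\alpha_k})/(1+\beta e^{\ii\alpha_k})$ have modulus at most $1-\beta/(2L)$, since $\cos\alpha_k\ge1/L$. Let $\mathcal U$ be the set of $2R$-th roots of unity, $\mathcal U_0=\emptyset$ and $\mathcal U_\pm=\{\omega\in\mathcal U:\pm\re\omega>0\}$. Define
\[
G_h(z)=\prod_{\omega\in\mathcal U_h}B_{\beta/2}(\bar\omega z)\prod_{\omega\in\mathcal U\setminus\mathcal U_h}B_\beta(\bar\omega z),\qquad\rho_h=|G_0/G_h|^2\ge1.
\]
Each $G_h$ is real and has degree $2LR$.

The second factor does the hiding. Let
\[
\Pi(z)=\prod_{j=1}^{2L}(z^{2R}-e^{\ii\phi_j}),\qquad\phi_j=\frac{b(2j-2L-1)}{2L}.
\]
Its $4LR$ zeros lie on the unit circle, form nonreal conjugate pairs, and are $c/N$-separated. Let $\Lambda=C_1^LN^2$ and $\Delta=\Lambda^{-C_2}$. From each zero $\zeta$ in the upper half-plane, form the two points $\zeta$ and $\zeta e^{\ii\Delta}$. Call these points $\zeta_1,\dots,\zeta_{4LR}$, and let $\zeta_j^\circ$ be the zero from which $\zeta_j$ came. For $g\in\R^{4LR}$, define
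\[
z_j=\sqrt{1-\Delta^4\rho_h(\zeta_j)}\;\zeta_j\,e^{\ii\Lambda\Delta^2g_j},\qquad Q_{h,g}(z)=\prod_{j=1}^{4LR}(1-z_jz)(1-\bar z_jz).
\]
Consider the stationary solution of
\[
G_h(S)Q_{h,g}(S)y_t=\varepsilon_t,
\]
where $\varepsilon_t$ is standard Gaussian white noise. It is an AR process of order at most $n$. We denote its parameter by $\theta^{h,g}$. Its noise level is $\sigma_h=1/G_h(0)$, and $\sigma_+=\sigma_-$. Its poles are at distance at least $(e^LN)^{-C_3}$ from the circle, for every $g$. Let $\Pb_h$ be the law of $(y_1,\dots,y_N)$ when $g$ is an independent standard Gaussian vector.

The next two lemmas hold if we choose $c_0$ small, then $C_1$ large, and then $C_2$ large. They are proved in Section~\ref{sec:key} and Appendix~\ref{app:lemmas}, respectively.

\begin{lemma}\label{lem:key}
$\TV(\Pb_\pm,\Pb_0)\le1/20$.
\end{lemma}

\begin{lemma}\label{lem:sep}
There is a constant $L_0\ge2$ such that, for $L\ge L_0$ and $g,g'\in\mathcal G:=[-N,N]^{4LR}$,
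\[
\log(\sigma_+/\sigma_0)\ge cL^2R/N,\qquad\theta_1^{+,g}-\theta_1^{-,g'}\ge cL^2R/N.
\]
Moreover, for each $g\in\mathcal G$, with probability at least $0.98$ under the process indexed by $(+,g)$,
\[
\inf_{g'\in\mathcal G}\|Y(\theta^{+,g}-\theta^{-,g'})\|^2\ge c\,\sigma_+^2L^2R.
\]
\end{lemma}

By Lemma~\ref{lem:key}, the two error probabilities of any test between two of the mixtures sum to at least $0.9$. Given $\vartheta$, decide in favor of $\Pb_-$ when $Y\vartheta$ is within one third of the separation distance of Lemma~\ref{lem:sep} from $\{Y\theta^{-,g'}:g'\in\mathcal G\}$. Since $\Pb(g\notin\mathcal G)\le0.01$, the probabilities of $\Ls(\vartheta)\ge cL^2R$ under the mixtures $+$ and $-$ sum to at least $0.86$. So one component process gives this event probability at least $2/5$. The same argument gives errors $cL^2R/N$ for $\theta_1$ and, using $+$ and $0$, for $\log\sigma$. Rescaling makes $\sigma_\pm$ equal to any prescribed value.

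We also need two elementary comparisons. Let $t=c/\sqrt N$. Unit white noise is within Kullback--Leibler divergence $Nt^2$ of the AR(1) process with coefficient $t$, and of white noise with standard deviation $1+t$. By Pinsker's inequality, this gives the terms $N^{-1/2}$ in \eqref{eq:low2} and \eqref{eq:low3}. It also gives \eqref{eq:low1} whenever $\bar r\le C$, because under white noise the squared distance between the two predictors is $t^2\chi^2_T$.

Finally, choose
\[
L=\Big\lfloor\min\Big\{\frac n{10},\sqrt N,\frac{\log(1/\gamma)}{2C_3}\Big\}\Big\rfloor.
\]
Take $C_0$ so large that the third term exceeds $L_0+\log N$. If $L<L_0$, then $n$ or $N$ is bounded, so $\bar r\le C$ and the elementary comparisons suffice. Otherwise, let $R=\lfloor\min\{n/(10L),N/L^2\}\rfloor\ge1$. Either $R\le4$ or $L\ge\log N$, so \eqref{eq:LR} holds. We also have $(e^LN)^{-C_3}\ge\gamma$, so all the processes belong to $\Theta_\gamma$. Since $n\sqrt N\ge\min\{n^2,N\}$, we get $L^2R\ge c\min\{nL,N\}\ge c\bar r$, which proves the theorem.
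\end{proof}

We close this section by expressing the results as sample complexities. Fix a sufficiently small absolute constant $\epsilon>0$. Call an estimator \emph{accurate} if $\Pb(\Ls\le\epsilon N)\ge2/3$ for every $\theta\in\Theta_\gamma$.

\begin{corollary}\label{cor}
Let $n\ge C$.
\begin{enumerate}
\item[(i)] Least squares is accurate if $N\ge Cn\min\{n,\gamma^{-1}\log n\}$. It is not accurate if $2n\le N\le cn\min\{n,\gamma^{-1}\}$.
\item[(ii)] The estimator $\tilde\theta$ is accurate if $N\ge Cn\min\{n,\log(n/\gamma)\}$. If $\gamma\le n^{-2C_0}$ and $2n\le N\le n\min\{n,\log(n/\gamma)\}$, no estimator is accurate.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows from Theorems~\ref{thm:lsup} and~\ref{thm:lslow}, and the first claim of (ii) from Theorem~\ref{thm:grid}. In the last claim, $N\le n^2$ implies $\gamma\le N^{-C_0}$, and Theorem~\ref{thm:minimax} applies with $\bar r=N$.
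\end{proof}

\section{Proof of Lemma~\ref{lem:key}}\label{sec:key}
We first show that the spectra differ only in narrow bands. We then reduce each mixture to a Gaussian model with sinusoidal trends, and show that these trends conceal the bands.

\paragraph{Step 1: the spectral ratio.}
On the unit circle, let $x=|1-z^{2R}|=\prod_{\omega\in\mathcal U}|z-\omega|$ and $t_\omega=\beta|z+\omega|/|z-\omega|$. Then
\[
|G_0|^2=x^{2L}\prod_{\omega\in\mathcal U}(1+t_\omega^{2L}),\qquad\rho_h=\prod_{\omega\in\mathcal U_h}\frac{1+t_\omega^{2L}}{1+(t_\omega/2)^{2L}}.
\]
For the root $\omega$ nearest to $z$, we have $cb/x\le t_\omega\le Cb/x$. For the $j$-th nearest, with $j\ge2$, we have $t_\omega\le Cb/j$. Each factor of $\rho_h$ is at most $1+\min\{t_\omega,2\}^{2L}$. Since $b\le c_0$ is small,
\begin{equation}\label{eq:G}
C^{-L}(x+b)^{2L}\le|G_0|^2\le C^L(x+b)^{2L},\qquad0\le\rho_h-1\le\Big(\frac{Cb}{x+b}\Big)^{2L},
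\end{equation}
with $C$ independent of $c_0$. In particular, $\rho_h\le C^L$.

\paragraph{Step 2: reduction to a model with trends.}
Fix $h$ and $g$. Write $O^*(\delta)$ for a quantity bounded by $C(\Lambda+\|g\|)^C\delta$, where $C$ does not depend on $\Delta$. For random variables the bound is in $L^2$. We will prove a total variation bound $O^*(\Delta)$, so we may assume that all terms $O^*(\Delta)$ are small. Negative indices denote complex conjugates, except that $g_{-j}=-g_j$. Let $d=8LR$ and $Q_\circ(z)=\prod_j(1-\zeta_jz)$, where the product runs over all $d$ indices.

Let $\Psi$ be a column vector whose entries form a real orthonormal basis of
\[
\mathcal K=\{v/G_0:\ v\text{ a real polynomial},\ \deg v<N-d\}.
\]
The poles associated with $G_0$ and $G_h$ are at distance at least $c/N$ from the circle. By Proposition~\ref{prop:basis}, $\Psi$ and its derivative are $O^*(1)$ on the circle. The derivative of $\rho_h$ is also $O^*(1)$. Put $w=G_0(S)y$, and define
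\[
\tilde\xi_j=\Delta^2\,\frac{Q_\circ(S)}{1-\zeta_jS}\,w_N\quad(1\le j\le d/2),\qquad\tilde X=\Psi(S)Q_\circ(S)w_N.
\]
Counting real and imaginary parts, these are $N$ linear functionals of $y_1,\dots,y_N$ that do not depend on $h$ or $g$. They are linearly independent, because $vQ_\circ+uG_0=0$ with $\deg u<d$ forces $u=v=0$. Hence $(\tilde\xi,\tilde X)$ is equivalent to the data.

The process $u=Q_{h,g}(S)w$ has spectral density $\rho_h$. The points $\zeta_j$ are $c\Delta$-separated, and $z_j-\zeta_j=O^*(\Delta^2)$. Thus $(z_l-\zeta_j)/(z_l-z_j)=1+O^*(\Delta)$ for $j\ne l$, and partial fractions give
\begin{align}
\frac{Q_\circ}{(1-\zeta_jz)Q_{h,g}}&=\sum_l\frac{\mathbf 1_{\{l=j\}}+O^*(\Delta)}{1-z_lz},\notag\\
\frac{Q_\circ}{Q_{h,g}}&=\prod_l\frac{\zeta_l}{z_l}+\sum_l\frac{\mu_l}{1-z_lz},\qquad\mu_l=\Big(1-\frac{\zeta_l}{z_l}\Big)\prod_{j\ne l}\frac{z_l-\zeta_j}{z_l-z_j}.\label{eq:pf}
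\end{align}
Here the constant term is $1+O^*(\Delta^2)$, and $\mu_l=\ii\Lambda\Delta^2g_l+O^*(\Delta^3)$.

Let $\nu_l=z_l/|z_l|$. On the circle, $|1-z_lz|\ge|z-\bar\nu_l|/2$, so $(\Psi(z)-\Psi(\bar\nu_l))/(1-z_lz)=O^*(1)$. Also, $\Psi(\bar\nu_l)=\Psi(\bar\zeta_l^\circ)+O^*(\Delta)$. Define $k_j(z)=\Delta^2/(1-z_jz)$, $\xi_j'=k_j(S)u_N$ and $X'=\Psi(S)u_N$. The expansions above yield
\[
\tilde\xi=\xi'+O^*(\Delta),\qquad\tilde X=X'+W(g,\xi')+O^*(\Delta),
\]
where
\[
W(g,\xi)=2\Lambda\sum_{j=1}^{d/2}g_j\re\big[\ii\,\xi_j\Psi(\bar\zeta_j^\circ)\big].
\]

Next we compute the covariance of $(\xi',X')$. By the choice of $|z_j|$, the function $\rho_h(\zeta_j)|k_j|^2$ is a Poisson kernel, under which $|z-\bar\nu_j|^2$ has mean $2(1-|z_j|)=O^*(\Delta^4)$. Since $\rho_h$ is even and Lipschitz, $\int|k_j|^2\rho_h=1+O^*(\Delta)$. Moreover, $\int|k_j|\le C\Delta^2\log(1/\Delta)$, and $\min\{|k_j|,|k_l|\}\le C\Delta$ pointwise for $j\ne l$. So $\int|k_jk_l|\rho_h$ and $\int|k_j|\,\|\Psi\|\rho_h$ are $O^*(\Delta)$.

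The covariance of $(\xi',X')$ is therefore within $O^*(\Delta)$ of that of $(\xi,X)$, where the $\xi_j$ are independent standard circular complex Gaussians and, independently,
\[
X\sim\mathcal N(0,\Sigma_h),\qquad\Sigma_h=\int\Psi\Psi^*\rho_h\succeq I=\Sigma_0.
\]
The linear map $(\xi,X)\mapsto(\xi,X+W(g,\xi))$ and its inverse have norm $O^*(1)$. By Proposition~\ref{prop:tv}, the laws of $(\tilde\xi,\tilde X)$ and $(\xi,X+W(g,\xi))$ are within $O^*(\Delta)$ in total variation. Averaging over $g$ gives a bound $C\Lambda^C\Delta$, which is at most $0.01$ for large $C_2$.

In the approximating model, the law of $\xi$ does not depend on $h$. Given $\xi$, the vector $W$ is centered Gaussian with a covariance $\Omega$ that does not depend on $h$ either. By Proposition~\ref{prop:tv}, it remains to prove that, with probability at least $0.99$ over $\xi$,
\begin{equation}\label{eq:goal}
\tr\big[(I+\Omega)^{-1}(\Sigma_h-I)\big]\le0.01.
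\end{equation}
Indeed, the total distance is then at most $2(0.01)+0.01+2(0.01)=1/20$.

\paragraph{Step 3: the trends are large in every direction of their span.}
Identify a vector $a$ with $\psi=a^\top\Psi\in\mathcal K$. Two variables $\xi_j$ belong to each zero of $\Pi$ in the upper half-plane. Their real and imaginary parts form a $2\times2$ Gaussian matrix, whose smallest singular value is below $t$ with probability at most $Ct$. So, with probability at least $0.99$,
\[
a^\top\Omega a\ge c\Lambda^2N^{-2}\sum_{\Pi(\zeta)=0}|\psi(\zeta)|^2\qquad\text{for all }a.
\]
On this event, the kernel of $\Omega$ is $\mathcal K_0=\{\Pi v/G_0:\deg v<M\}$, where $M=N-12LR$.

Let $s=\lfloor N/(8LR)\rfloor$, so that $c_0/16\le sb\le c_0/8$. For a zero $\zeta$ with $\zeta^{2R}=e^{\ii\phi_j}$, the polynomial
\[
\ell_\zeta(z)=\frac1{2R}\sum_{m=0}^{2R-1}(z/\zeta)^m\prod_{l\ne j}\frac{z^{2Rs}-e^{\ii s\phi_l}}{e^{\ii s\phi_j}-e^{\ii s\phi_l}}
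\]
has degree less than $N/2$. It equals one at $\zeta$ and vanishes at the other zeros of $\Pi$. The product of its denominators has modulus at least $(c/L)^{2L-1}(j-1)!\,(2L-j)!$, so $|\ell_\zeta|\le C^L$ on the circle.

Since $N\ge20LR$, the real polynomial $\sum_\zeta\psi(\zeta)\ell_\zeta$ belongs to $\mathcal K$, and it differs from $\psi$ by an element of $\mathcal K_0$. If $\psi\perp\mathcal K_0$, it follows that $\|a\|^2\le C^LN\sum_\zeta|\psi(\zeta)|^2$. Therefore
\[
(I+\Omega)^{-1}\preceq P_{\mathcal K_0}+C^LN^3\Lambda^{-2}I.
\]
As $\tr(\Sigma_h-I)\le C^LN$, the second term contributes at most $0.005$ to \eqref{eq:goal} when $C_1$ is large.

\paragraph{Step 4: the remaining directions carry little information.}
The first term contributes
\begin{equation}\label{eq:trace}
\tr\big[P_{\mathcal K_0}(\Sigma_h-I)\big]=\tr\Big[\Tp_M\big(|\Pi/G_0|^2\big)^{-1}\,\Tp_M\big(|\Pi/G_0|^2(\rho_h-1)\big)\Big].
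\end{equation}
Each factor of $\Pi$ has modulus between $x-b$ and $x+b$. Considering $x\ge2b$ and $x<2b$ separately, we deduce from \eqref{eq:G} that
\[
|\Pi/G_0|^2(\rho_h-1)\le(Cb)^{2L},\qquad|\Pi/G_0|^2\ge C^{-L}\big(x^{2L}-(2b)^{2L}\big).
\]
Proposition~\ref{prop:wirtinger} and $R\le e^L$ give $b^{2L}\tr\Tp_M(x^{2L})^{-1}\le(Cc_0)^{2L}$. The constants in this step do not depend on $c_0$. For small $c_0$ we thus have $(2b)^{2L}I\preceq\frac12\Tp_M(x^{2L})$, and \eqref{eq:trace} is at most $(Cc_0)^{2L}\le0.005$. This proves \eqref{eq:goal}. \qed

\section{Discussion and conclusions}\label{sec:discussion}
Slow autoregressions are harder to identify in the worst case, but much less so than least squares suggests. Until it saturates at $n^2$, the sample complexity of least squares grows linearly in $1/\gamma$, whereas logarithmic growth is achievable and, for small margins, necessary. Over the whole stability region, least squares is minimax optimal for $\Ls$, at the order $\min\{n^2,N\}$.

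The effect is visible in a single parameter. The asymptotic variance of $\hat\theta_1$ is $(1-\theta_n^2)/N\le1/N$ for every stable process. Yet, in the range of Theorem~\ref{thm:minimax}, the rate $N^{-1/2}$ is attainable uniformly if and only if $N\gtrsim r^2$. Without a stability margin, this means $N\gtrsim n^4$.

Our results have limitations. They concern Gaussian noise and worst cases, and the hard processes have spectra with a very large dynamic range. The constants, including $C_0$, are not optimized. We have not determined the exact minimax order for $\gamma>N^{-C_0}$, and a factor $\log n$ remains in the threshold for least squares. The estimator $\tilde\theta$ needs a lower bound on $\gamma$ and is defined by exhaustive search. We do not know whether exact maximum likelihood, or any polynomial-time method, attains its rate.

\appendix
\section{Proofs of Lemmas~\ref{lem:sandwich}, \ref{lem:mixing}, \ref{lem:trend} and~\ref{lem:sep}}\label{app:lemmas}

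\begin{proof}[Proof of Lemma~\ref{lem:sandwich}]
Condition on $y_1,\dots,y_n$. For $u\in\R^n$, we have $Yu=m+FE$, where $m$ is deterministic, $F=f(J)$, $f=u/p$ and $u(z)=\sum_{k=1}^nu_kz^k$. Since $F\ne0$ for $u\ne0$, we have $\overline V\succ0$. We first show that
\begin{equation}\label{eq:sv}
s_{3n}(F)\ge e^{-Cn}s_1(F).
\end{equation}
Let $\rho=e^{-n/T}$. Conjugation by $\operatorname{diag}(\rho^t)$ turns $F$ into $f(\rho J)$ and changes each singular value by a factor of at most $e^n$. If $z_0$ maximizes $|f|$ on $|z|=\rho$, then $s_1(f(\rho J))\le|f(z_0)|$.

Consider the $5n$ points $z=\rho e^{2\pi\ii j/T}$ nearest to $z_0$. They satisfy $|z-z_0|\le Cn/T\le C|1-a_iz_0|$ for every $i$, so $|p(z)|\le C^n|p(z_0)|$. Lagrange interpolation at any $n+1$ of them gives
\[
|u(z_0)|\le\max|u(z)|\sum_{j=0}^n\frac{(Cn)^n}{j!\,(n-j)!}\le C^n\max|u(z)|,
\]
where the maximum is over those $n+1$ points. Thus at least $4n$ of the points satisfy $|f(z)|\ge e^{-Cn}|f(z_0)|$. By \eqref{eq:free}, $s_{3n}(f(\rho J))\ge s_{4n}(f(\rho J_\circ))\ge e^{-Cn}|f(z_0)|$, which proves \eqref{eq:sv}.

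Now let $u^\top\overline Vu=1$ and $h=\|F\|_F^2=1-\|m\|^2$. Divide the numbers $s_i(F)^2$ into $k=3n$ groups according to $i$ modulo $k$. The group sums differ by at most $s_1^2$, and each is at least $s_k^2$. By \eqref{eq:sv}, each is at least $e^{-Cn}h$. The Gaussian Laplace transform therefore satisfies
\[
\E e^{-\lambda\|Yu\|^2/2}\le(1+\lambda e^{-Cn}h)^{-k/2}\exp\Big(-\frac{\lambda(1-h)}{2(1+\lambda h)}\Big)\le\Big(\frac{ke^{Cn}}{1+\lambda}\Big)^{k/2},
\]
where we used $e^{-x}\le k^k(1+x)^{-k}$ for $x\ge0$. Taking $\lambda=\epsilon^{-2}$ gives $\Pb(\|Yu\|\le\epsilon)\le(e^{Cn}\epsilon)^{3n}$.

Let $Z=Y\overline V^{-1/2}$ and $\epsilon\le1/2$. As $Z$ is Gaussian with $\E\|Z\|_F^2=n$, we have $\E\exp(\|Z\|_F^2/(4n))\le2$. If $\|Z\|\le1/\epsilon$ and $\|Zv\|\ge2\epsilon$ on an $\epsilon^2$-net of the unit sphere, then $s_n(Z)\ge\epsilon$. These conditions fail with probability at most
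\[
2e^{-1/(4n\epsilon^2)}+(3/\epsilon^2)^n(2e^{Cn}\epsilon)^{3n}.
\]
This is at most $e^{-t}$ for $\epsilon=\exp(-C'n-t/n)$ with $C'$ large. Take $\kappa=\epsilon^{-2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mixing}]
Write $x_t=\Gamma^{-1/2}Y_t=Ax_{t-1}+Be_t$, so that $AA^\top+BB^\top=I$. The entries of $\Psi(z)=(I-zA)^{-1}B$ form an orthonormal basis of $\{v/p:\deg v<n\}$. By Proposition~\ref{prop:basis}, $\|\Psi\|^2\le\mu:=2n/\gamma$ on the circle. Moreover, $\|\Psi\|^2$ is the derivative of the phase of the all-pass function $\mathcal B=z^np(1/z)/p(z)$.

For a unit vector $u$, let $\psi=u^\top\Psi=\sum_t\psi_tz^t$. On the circle, $\mathcal B\bar\psi$ coincides with a function $\varphi=\sum_{t\ge0}\varphi_tz^t$ analytic in the closed disc. We have $|\varphi|=|\psi|$, and the phases of $\varphi$ and $\psi$ add up to that of $\mathcal B$. Differentiating this relation and integrating against $|\psi|^2$ gives
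\[
\sum_tt\psi_t^2+\sum_tt\varphi_t^2=\int\|\Psi\|^2|\psi|^2\le\mu.
\]
With $\ell=\lceil16\mu\rceil$, it follows that $\|u^\top A^\ell\|^2=\sum_{t\ge\ell}\psi_t^2\le1/16$.

Split $Y\Gamma^{-1/2}$ into $m=\lfloor T/\ell\rfloor$ blocks $X_j$ of $\ell$ rows, discarding any remainder, and let $U=U_p\subset\R^\ell$. Each $P_{U^\perp}X_j$ depends only on the noise in its own block. Hence the matrices $Z_j=X_j^\top P_{U^\perp}X_j$ are independent, and $\Gamma^{-1/2}V\Gamma^{-1/2}\succeq\sum_jZ_j$.

The matrix $O$ with rows $(A^tB)^\top$, $0\le t<\ell$, has column space $U$, and $O^\top O=I-A^\ell(A^\ell)^\top\succeq I/2$. Thus
\[
\E\|P_UX_ju\|^2\le2\E\|O^\top X_ju\|^2=2\int\|(I-z^\ell A^\ell)\Psi\|^2|\psi|^2\le8\mu,
\]
and $(\ell/2)I\preceq\E Z_j\preceq\ell I$.

Write $P_{U^\perp}X_j=\sum_se_sM_s$ with deterministic $M_s$. Then $\sum_sM_sM_s^\top\preceq\mu I$, because $\E X_jX_j^\top=\Tp_\ell(\|\Psi\|^2)$. The Gaussian fourth moment formula and the Cauchy--Schwarz inequality give
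\[
u^\top\E\{Z_j^2\}u\le\ell^2+2\sum_{s,t}\|M_t^\top M_su\|^2\le\ell^2+2\mu\ell\le2\ell^2.
\]
For $\lambda=1/(4\ell)$, we deduce $\E e^{-\lambda Z_j}\preceq I-\lambda\E Z_j+\lambda^2\E Z_j^2/2\preceq e^{-1/16}I$. Proposition~\ref{prop:tropp} now shows that $\sum_jZ_j\succeq(m\ell/8)I$ with probability at least $1-ne^{-m/32}$. Since $m\ell\ge T/2$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trend}]
Number the rows by $t=0,\dots,T-1$. Let $H(z)=\gamma z/(1-az)$ and $K=3L$. For $1\le i\le3K\le n$, the vector $x^{(i)}=(H(S)^ie_t)_t$ belongs to $\col(Y)$. Solving $x^{(i)}_{t+1}=ax^{(i)}_t+\gamma x_t^{(i-1)}$, with $x^{(0)}=E$, gives
\[
x^{(i)}=H(J)^iE+\sum_{l<i}\xi_{i-l}\pi_l,\qquad\xi_i=\frac{x_0^{(i)}}{\sqrt\gamma},\qquad\pi_l(t)=\sqrt\gamma\binom tl a^{t-l}\gamma^l.
\]
The vectors $\pi_0,\dots,\pi_{L-1}$ span $U$. We need three estimates.

\emph{Coordinates in $U$.} Let $x=\sum_{l<L}\tau_l\pi_l$. Then $x_t=\sqrt\gamma\,a^tP(t)$ for a polynomial $P$ of degree less than $L$, whose $l$-th forward difference at zero is $\tau_l(\gamma/a)^l$. The window contains $\lfloor T/L\rfloor$ disjoint progressions of $L$ points with step $\lfloor T/L\rfloor$. Interpolate on the one where $\sum P(t)^2$ is smallest, and use $a^T\ge e^{-2\eta L}$. This bounds the coefficients of $s\mapsto P(Ts)$ by $C^L(\gamma T)^{-1/2}\|x\|$. The $l$-th difference is then at most $C^L(L/T)^l(\gamma T)^{-1/2}\|x\|$. Since $\gamma T\ge\eta L/2$, we get
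\begin{equation}\label{eq:tau}
\|\tau\|\le(C/\eta)^L\|x\|.
\end{equation}

\emph{The initial state.} As $|H|\le1$, we have $\E\xi_i^2\le\gamma^{-1}\int|H|^2\le1$. Let $\mathsf b=(z-a)/(1-az)=(1+a)H-a$. The functions $\sqrt{(1+a)/\gamma}\,H\mathsf b^j$ are orthonormal by Proposition~\ref{prop:basis}. The coefficients of $\mathsf b^j$ in powers of $H$ have absolute sum at most $3^j$. Hence $\operatorname{Cov}(\xi_1,\dots,\xi_{3K})\succeq C^{-L}I$.

Define the $K\times2K$ matrix $M=(\xi_{i-l})$, with $0\le l<K$ and $K<i\le3K$. For a unit vector $v$, the covariance of $M^\top v$ dominates $C^{-L}\Tp_{2K}(|v|^2)$. The Kolmogorov--Szeg\H{o} formula and Mahler's inequality $\exp\int\log|v|\ge2^{-K}\|v\|$ give $\det\Tp_{2K}(|v|^2)\ge2^{-4K^2}$. Bounding the Gaussian density, we obtain
\[
\Pb(\|M^\top v\|\le2\epsilon)\le(C^L\epsilon)^{2K}.
\]
Also, $\|M\|\le15K$ with probability at least $0.99$. A net of mesh $\epsilon/(15K)$ has at most $(45K/\epsilon)^K$ points. A union bound therefore gives $s_K(M)\ge C^{-L}$ with probability at least $0.98$.

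\emph{The remainders.} For $K<i\le3K$, put $\varrho_i=H(J)^iE+\sum_{K\le l<i}\xi_{i-l}\pi_l$. For $l\ge K$, we have $\binom Tl\gamma^l\le(e\eta)^K$. So both $\|\pi_l\|$ and $\|H(J)^i\|_F$ are at most $L(e\eta)^K$. Since $\varrho_i$ is predictable,
\[
\E(E^\top\varrho_i)^2=\E\|\varrho_i\|^2\le(C\eta^3)^{2L}.
\]
With probability at least $0.99$, all the quantities $\|\varrho_i\|+|E^\top\varrho_i|$ are thus at most $(C\eta^3)^L$.

On these events, given $x\in U$, extend $\tau$ by zeros to $\R^K$ and solve $Mu=\tau$ with $\|u\|\le C^L\|\tau\|$. Then $\sum_iu_ix^{(i)}=x+\varrho$, where $\varrho=\sum_iu_i\varrho_i$. The claimed bound follows from \eqref{eq:tau}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
For $\beta|v|\le1/2$, define
\[
\Phi(v)=\sum_{k=1}^L\log\frac{1+\beta e^{\ii\alpha_k}v}{1+\beta e^{\ii\alpha_k}v/2}.
\]
Then $\Phi(0)=0$ and $\Phi'(v)=\kappa(1+O(\beta|v|))$, where $\kappa=\beta/(2\sin\frac\pi{2L})$ lies between $L\beta/\pi$ and $L\beta/2$. In particular, $R\kappa$ is of order $c_0L^2R/N\le c_0$. With $v_\omega(z)=(\omega+z)/(\omega-z)$, we have
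\[
G_0/G_h=\exp\sum_{\omega\in\mathcal U_h}\Phi(v_\omega)
\]
wherever the right side is defined.

At $z=0$, this gives $\log(\sigma_+/\sigma_0)=|\mathcal U_+|\Phi(1)\ge cR\kappa$. The first AR coefficient is minus the logarithmic derivative of the AR polynomial at zero. For $g,g'\in\mathcal G$, it follows that
\[
\theta_1^{+,g}-\theta_1^{-,g'}=4\Phi'(1)\sum_{\omega\in\mathcal U_+}\re\omega+O(\Lambda^C\Delta^2)\ge cR\kappa.
\]

For the last claim, let $f=G_-/G_+-1$. Fix $\omega\in\mathcal U_+$, and consider the arc $z=\omega e^{\ii\phi}$ on which $s=\kappa\cot(\phi/2)$ ranges over $[1,2]$. On it, $\Phi(v_\omega)=\ii s+O(1/L)$. The arc has length $O(\kappa)$, and the other terms of $\log(G_-/G_+)$ have total derivative
\[
O\Big(\kappa\sum_{\omega'\ne\omega}|z-\omega'|^{-2}\Big)=O(\kappa R^2).
\]
They therefore vary by $O(c_0^2)$. For small $c_0$ and large $L_0$, the phase of $G_-/G_+$ changes by an amount in $[0.7,1.1]$ between any point with $s\le1.1$ and any point with $s\ge1.9$. Hence $|f|\ge1/10$ throughout one of these two subarcs.

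These subarcs are disjoint for different $\omega$, and each contains at least $cT\kappa-1$ roots of unity of order $T$. For $L\ge L_0$, the $T\times T$ matrix $f(J_\circ)$ thus has at least $cL^2R+10LR$ singular values that are at least $1/10$.

Now let $y$ be the process indexed by $(+,g)$, and put $u=(G_-/G_+)(S)\varepsilon$. On the window $n<t\le N$,
\[
\sigma_+^{-1}Y(\theta^{+,g}-\theta^{-,g'})=(Q_{-,g'}/Q_{+,g})(S)u-\varepsilon.
\]
As in \eqref{eq:pf}, $Q_{-,g'}/Q_{+,g}=1+\mu_0+\sum_l\mu_l/(1-z_lz)$, where all the $\mu$'s are $O(\Lambda^C\Delta^2)$, uniformly in $g'\in\mathcal G$. On the window, each $(1-z_lS)^{-1}u$ is a multiple of $(z_l^t)_t$ plus a vector of norm at most $N\|u\|$. Combining this with \eqref{eq:free}, we get
\[
\inf_{g'\in\mathcal G}\sigma_+^{-1}\|Y(\theta^{+,g}-\theta^{-,g'})\|\ge\|P_{U^\perp}f(J_\circ)\varepsilon\|-\Lambda^C\Delta^2\|u\|,
\]
where $U=U_{G_+}+U_{Q_{+,g}}$ is deterministic and has dimension at most $10LR$. The matrix $P_{U^\perp}f(J_\circ)$ retains at least $cL^2R$ singular values of size at least $1/10$. So the first term is at least $c\sqrt{L^2R}$ with probability at least $0.99$. Since $\E\|u\|^2\le NC^L$, the second term is less than half of this bound with probability at least $0.99$, provided that $C_2$ is large.
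\end{proof}

\section{Auxiliary results}

\begin{proposition}\label{prop:wirtinger}
Let $L,k\ge1$ be integers, $N\ge2Lk$, $M\le N$ and $0\le a\le1$. Then
\[
\tr\Tp_M\big(|1-az^k|^{2L}\big)^{-1}\le k\Big(\frac{CN}{Lk}\Big)^{2L}.
\]
\end{proposition}

\begin{proof}
Keeping only the first $M$ coefficients of $(1-az^k)^Lv$ shows that the Toeplitz matrix dominates $D^\top D$, where $D=(I-aJ^k)^L$. The trace is therefore at most $\|D^{-1}\|_F^2$. The matrix $D^{-1}=\sum_j\binom{j+L-1}{L-1}a^jJ^{jk}$ has at most $2N^2/k$ nonzero entries, each at most $(2N/k)^{L-1}/(L-1)!$. Stirling's inequality gives the result.
\end{proof}

\begin{proposition}\label{prop:tv}
For $K,K'\succ0$,
\[
\TV\big(\mathcal N(0,K'),\mathcal N(0,K)\big)\le2\|K^{-1/2}(K'-K)K^{-1/2}\|_F.
\]
If $K'\succeq K$, the right side is at most $2\tr[K^{-1}(K'-K)]$.
\end{proposition}

\begin{proof}
We may assume that the Frobenius norm is at most $1/2$. If $\lambda_i$ are the eigenvalues of the matrix inside it, the Kullback--Leibler divergence is $\frac12\sum_i(\lambda_i-\log(1+\lambda_i))\le\frac12\sum_i\lambda_i^2$. Apply Pinsker's inequality. The second claim holds because then all $\lambda_i\ge0$.
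\end{proof}

\begin{proposition}[Takenaka--Malmquist basis; see \citealp{ninness}]\label{prop:basis}
Let $q=\prod_{i=1}^m(1-a_iz)$ with $|a_i|<1$, where some $a_i$ may be zero. The functions
\[
\frac{\sqrt{1-|a_i|^2}}{1-a_iz}\prod_{l<i}\frac{z-\bar a_l}{1-a_lz},\qquad1\le i\le m,
\]
form an orthonormal basis of $\{v/q:\deg v<m\}$. Every orthonormal basis $\Psi$ of this space is a constant unitary transform of it. In particular, $\|\Psi(z)\|^2=\sum_i(1-|a_i|^2)/|1-a_iz|^2$ on the unit circle.
\end{proposition}

\begin{proposition}[Matrix Laplace bound; \citealp{tropp}]\label{prop:tropp}
For independent positive semidefinite random matrices $Z_j$ and any $\lambda>0$,
\[
\Pb\Big(\lambda_{\min}\Big(\sum_jZ_j\Big)\le t\Big)\le e^{\lambda t}\tr\exp\Big(\sum_j\log\E e^{-\lambda Z_j}\Big).
\]
\end{proposition}

\end{document}
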